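# A Short Proof That Continuous Utility Functions Have Stationary Optimal Policies in Multi-Objective Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-objective Markov decision process (MOMDP), a policy earns a vector of expected returns, which a utility function turns into a score. Rodriguez-Soto (2026) shows that in a finite discounted MOMDP, every continuous utility function is maximised at any given state by a stationary policy, even against history-dependent competitors. Existing proofs have two parts: a reduction to stationary policies, and a compactness theorem for what policies can achieve. We replace both by a single limit in a telescoping identity. The proof uses only conditioning and the Bolzano–Weierstrass theorem, and it also covers upper semicontinuous utilities. We add short proofs of the companion theorems on optimality at all states and on preference relations. We also show that two analogues stated for expected scalarised returns are false.

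**Keywords:** multi-objective Markov decision processes, utility functions, stationary policies, occupancy measures

## 1. Introduction

Many sequential decisions trade one objective against another. Multi-objective reinforcement learning models this with vector rewards, and describes the user's priorities by a utility function (Roijers et al., 2013). The *Scalarised Expected Returns* (SER) criterion scores a policy by the utility of its mean return. The *Expected Scalarised Returns* (ESR) criterion scores it by the mean utility of its return.

For a non-linear utility, a best policy need not exist. Rodriguez-Soto (2026), abbreviated RS below, studies when it does. We take the main theorem of that work to be its general existence result, RS Theorem 5: under SER, a continuous utility has a stationary optimal policy at each state.

This statement answers two questions. Is the supremum over all policies attained? Can memory be discarded without loss? The proofs we know treat them separately. We show that one calculation answers both, and make the following contributions:

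1. **A simpler proof of the main theorem at full strength.** We take a maximising sequence of policies and normalise a limit of their discounted visit counts. The values of the sequence then converge to the value of the resulting stationary policy (Theorem 1).
2. **Short proofs of the two companion SER theorems.** These are RS Theorems 6 and 12, for which we use standard ideas.
3. **The limits of the ESR analogues.** The ESR versions of RS Theorems 5 and 12 are false as stated. We give counterexamples, and repair the former by allowing memory.

Section 2 fixes notation. The whole proof of the main theorem is in Section 3.1 and relies on nothing that comes later. Sections 4 and 5 treat ESR and preferences. Section 6 compares our proof with earlier ones and credits its ingredients, and Section 7 concludes.

## 2. Background

### 2.1 Multi-Objective Markov Decision Processes

We work in the model of RS.

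**Definition 1 (Finite MOMDP)** *A finite MOMDP consists of a finite state set $\mathcal S$, finite non-empty action sets $\mathcal A(x)$, a bounded set of rewards in $\mathbb R^n$, a discount factor $\gamma\in[0,1)$, and a probability mass function $T(x,a,\cdot,\cdot)$ for the next state and reward when action $a$ is taken at state $x$.*

We write $P(y\mid x,a)$ for the probability of moving to $y$, and $\vec R(x,a)$ for the mean reward. Terminal states are absorbing and pay zero.

A *policy* may randomise and may depend on the entire history. A policy $\sigma$ is *stationary* if, whenever the state is $x$, it plays $a$ with a fixed probability $\sigma(x,a)$. Let $\mathbb P^\pi_s$ and $\mathbb E^\pi_s$ refer to the states $S_t$ and actions $A_t$ generated by $\pi$ from $S_0=s$. The *return* $\vec G$ is the discounted sum of the rewards received. The *value* and the *occupancy* of $\pi$ are

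$$
\vec V^\pi(s)\doteq\mathbb E^\pi_s[\vec G]=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_s[\vec R(S_t,A_t)],
\qquad
D^\pi_s(x,a)\doteq\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_s(S_t=x,A_t=a).
$$

Thus $D^\pi_s$ has finitely many coordinates, each in $[0,1/(1-\gamma)]$.

### 2.2 Utility Functions

A *utility function* is a map $u:\mathcal X\to\mathbb R$ whose domain $\mathcal X\subseteq\mathbb R^n$ contains every value vector. The domain need not be closed or convex. Optimality can be required at one state or at all of them. Formally:

**Definition 2 (SER optimality)** *A policy $\sigma$ is $\langle u,s\rangle$-optimal if $u(\vec V^\sigma(s))\ge u(\vec V^\pi(s))$ for every policy $\pi$. It is $u$-optimal if this holds at every state $s$.*

## 3. Utility-Optimal Policies under the SER Criterion

### 3.1 Existence at a State

The *advantage* of an action measures the effect of playing it once before following a stationary policy $\sigma$:

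$$
\vec\Delta^\sigma(x,a)\doteq\vec R(x,a)+\gamma\sum_yP(y\mid x,a)\,\vec V^\sigma(y)-\vec V^\sigma(x).
$$

We need two standard facts about it: the Bellman evaluation equation and the performance difference identity (Kakade and Langford, 2002). We prove both.

**Lemma 1** *For every stationary policy $\sigma$, every policy $\pi$, and all states $x$ and $s$,*

$$
\sum_a\sigma(x,a)\,\vec\Delta^\sigma(x,a)=\vec0, \tag{1}
$$

$$
\vec V^\pi(s)-\vec V^\sigma(s)=\sum_{x,a}D^\pi_s(x,a)\,\vec\Delta^\sigma(x,a). \tag{2}
$$

**Proof** Conditioning $\vec V^\sigma(x)$ on the first action and transition gives (1). Under any policy, the law of $S_{t+1}$ given $(S_t,A_t)$ is $P(\cdot\mid S_t,A_t)$. Hence the right side of (2) equals

$$
\sum_{t\ge0}\mathbb E^\pi_s\Big[\gamma^t\vec R(S_t,A_t)+\gamma^{t+1}\vec V^\sigma(S_{t+1})-\gamma^t\vec V^\sigma(S_t)\Big].
$$

The reward terms sum to $\vec V^\pi(s)$. The others telescope to $-\vec V^\sigma(s)$, because $\vec V^\sigma$ is bounded and $\gamma<1$. ∎

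**Theorem 1 (RS Theorem 5)** *Let $u$ be a continuous utility function of a finite MOMDP. For each state $s$, there is a stationary $\langle u,s\rangle$-optimal policy.*

**Proof** Choose policies $\pi_k$ with $u(\vec V^{\pi_k}(s))\to\sup_\pi u(\vec V^\pi(s))$, where the supremum is not assumed finite. By Bolzano–Weierstrass, we may pass to a subsequence along which $D^{\pi_k}_s$ converges to some $D\ge0$.

Put $c(x)=\sum_aD(x,a)$. Define a stationary policy by $\sigma(x,a)=D(x,a)/c(x)$, with an arbitrary choice where $c(x)=0$. In either case $D(x,a)=c(x)\sigma(x,a)$. By (2) and then (1),

$$
\vec V^{\pi_k}(s)-\vec V^\sigma(s)
=\sum_{x,a}D^{\pi_k}_s(x,a)\,\vec\Delta^\sigma(x,a)
\;\longrightarrow\;
\sum_xc(x)\sum_a\sigma(x,a)\,\vec\Delta^\sigma(x,a)=\vec0. \tag{3}
$$

Since $u$ is continuous at $\vec V^\sigma(s)$, it follows that $u(\vec V^\sigma(s))=\sup_\pi u(\vec V^\pi(s))$. ∎

The same argument gives two further facts. First, upper semicontinuity of $u$ is enough, since the last step only needs $u(\vec V^\sigma(s))\ge\limsup_k u(\vec V^{\pi_k}(s))$. Second, applying (3) to a constant sequence shows that every value at $s$ is the value at $s$ of a stationary policy. So RS Theorem 4, the reduction to stationary policies for arbitrary $u$, follows from the argument rather than being needed for it.

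### 3.2 Existence at All States

The policy in Theorem 1 may depend on $s$. For increasing transformations of affine utilities, one policy serves every state. Lemma 1 gives this through the policy improvement argument of Howard (1960).

**Theorem 2 (RS Theorem 6)** *Let $u=h\circ g$ be a utility function of a finite MOMDP, where $g(\vec z)=\vec w\cdot\vec z+b$ and $h$ is strictly increasing on the image of $g$. Then some deterministic stationary policy is $u$-optimal.*

**Proof** Among the finitely many deterministic stationary policies, let $\sigma$ maximise $\sum_s\vec w\cdot\vec V^\sigma(s)$. Fix $(x,a)$, and let $\tau$ play $a$ at $x$ and agree with $\sigma$ elsewhere. By (1), the actions chosen by $\sigma$ have zero advantage. So (2) gives

$$
0\ge\sum_s\vec w\cdot\big(\vec V^\tau(s)-\vec V^\sigma(s)\big)=\Big(\sum_sD^\tau_s(x,a)\Big)\,\vec w\cdot\vec\Delta^\sigma(x,a).
$$

As $D^\tau_x(x,a)\ge1$, we obtain $\vec w\cdot\vec\Delta^\sigma(x,a)\le0$ for every $(x,a)$. Then (2) yields $\vec w\cdot\vec V^\pi(s)\le\vec w\cdot\vec V^\sigma(s)$ for all $\pi$ and $s$. Add $b$ and apply $h$. ∎

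## 4. Utility-Optimal Policies under the ESR Criterion

Under ESR, a policy is optimal at $s$ if it maximises $\mathbb E^\pi_s[u(\vec G)]$. As in RS, the domain of $u$ now also contains the support of every return distribution. We use support in its usual sense: the set of points all of whose neighbourhoods have positive probability.

Part 2 of RS Theorem 8 asserts that Theorem 1 carries over to ESR under RS Assumption 1. That assumption, left there as a conjecture, says that each point in the support of a policy's return lies in the support of some stationary policy's return. We show that the assumption is true and that an optimal policy exists, but that it cannot always be taken stationary.

### 4.1 Positive Results

Let $\nu$ be the stationary policy that chooses actions uniformly, and let $m=\max_x|\mathcal A(x)|$. Comparing action probabilities factor by factor, every event $E$ determined by the first $t$ transitions satisfies

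$$
\mathbb P^\pi_s(E)\le m^t\,\mathbb P^\nu_s(E). \tag{4}
$$

Let $\vec G^{(t)}$ be the discounted sum of the first $t$ rewards. It converges to $\vec G$ uniformly over trajectories.

**Lemma 2 (RS Assumption 1)** *For every policy $\pi$, the support of $\vec G$ under $\mathbb P^\pi_s$ is contained in its support under $\mathbb P^\nu_s$.*

**Proof** Take $\vec z$ in the former support and $\varepsilon>0$. Choose $t$ such that $\|\vec G-\vec G^{(t)}\|\le\varepsilon$ always. The event $\|\vec G^{(t)}-\vec z\|\le2\varepsilon$ has positive probability under $\pi$, and hence under $\nu$ by (4). On this event, $\|\vec G-\vec z\|\le3\varepsilon$. ∎

**Theorem 3** *For every continuous utility function of a finite MOMDP and every state $s$, some policy, possibly history-dependent, is ESR-optimal at $s$.*

**Proof** By Lemma 2, only the restriction of $u$ to the compact support of $\vec G$ under $\nu$ matters. By the Tietze extension theorem, we may therefore assume that $u$ is continuous on $\mathbb R^n$.

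Only countably many finite histories have positive probability under $\nu$, and by (4) no others occur under any policy. A diagonal argument gives a maximising sequence $\pi_k$ whose action probabilities converge, at each such history, to those of a policy $\pi$. The probability of each finite history then converges too.

By (4) and dominated convergence, $\mathbb E^{\pi_k}_s[u(\vec G^{(t)})]\to\mathbb E^\pi_s[u(\vec G^{(t)})]$ for each $t$. Moreover $u(\vec G^{(t)})\to u(\vec G)$ uniformly, because $u$ is uniformly continuous on bounded sets. Hence $\mathbb E^{\pi_k}_s[u(\vec G)]\to\mathbb E^\pi_s[u(\vec G)]$, and $\pi$ is optimal. ∎

For affine $u$ the two criteria agree, so Theorem 2 also gives part 3 of RS Theorem 8.

### 4.2 Negative Results

The need for memory under ESR is well known. The following is a scalar adaptation of an example of Vamplew and Foale (2026).

**Example 1** *Let $\gamma=1/2$ and $u(z)=-(z-1)^2$. The only action at $s$ pays $0$ and leads to $x_i$, with $i$ uniform in $\{0,1\}$. The only action at $x_i$ pays $2i$ and leads to $y$. At $y$, action $j\in\{0,1\}$ pays $4j$ and terminates. The return from $s$ is $i+j$.*

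*Playing $j=1-i$ has expected utility $0$. Under any stationary policy, $j$ is independent of $i$. Then $i+j\in\{0,2\}$ with probability $1/2$, and the expected utility is $-1/2$.*

Here $u$ is continuous, and the uniform policy produces all three possible returns with positive probability. Part 2 of RS Theorem 8 is therefore false as stated.

## 5. Preference Relations

Let $\succeq$ be a complete and transitive relation on a set $\mathcal Z\subseteq\mathbb R^n$. Under SER, a policy is *maximal at $s$* if its value at $s$ lies in $\mathcal Z$ and is weakly preferred to every value at $s$ that lies in $\mathcal Z$. A utility $u$ is *quasi-representative at $s$* if the $\langle u,s\rangle$-optimal policies are exactly the policies maximal at $s$.

**Theorem 4 (RS Theorem 12, SER case)** *Suppose that each state in a set $\mathcal S'\subseteq\mathcal S$ has a maximal policy. Then a single utility function is quasi-representative at every state of $\mathcal S'$.*

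**Proof** For $x\in\mathcal S'$, let $\vec m_x$ be the value at $x$ of a policy maximal there. Put $L(\vec z)=\{x\in\mathcal S':\vec z\succeq\vec m_x\}$, which is empty for $\vec z\notin\mathcal Z$, and let $u(\vec z)=|L(\vec z)|$.

Let $\vec z$ be a policy's value at $s\in\mathcal S'$. Maximality and transitivity give $L(\vec z)\subseteq L(\vec m_s)$, with equality if $\vec z\succeq\vec m_s$. Conversely, equality forces $\vec z\succeq\vec m_s$, since $s\in L(\vec m_s)$. Thus $u(\vec z)\le u(\vec m_s)$, with equality exactly when the policy is maximal at $s$. ∎

RS Theorem 12 makes the same claim under ESR, for preferences over random returns. That case fails.

**Example 2** *At $s$, two terminating actions pay $1$ and $0$. Rank random returns by how close their mean is to $1/2$. This relation is complete and transitive. If $p$ is the probability of the first action, the maximal policies are those with $p=1/2$. For any $u$, the expected utility $pu(1)+(1-p)u(0)$ is affine in $p$, so $1/2$ cannot be its only maximiser.*

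## 6. Related Work

### 6.1 Earlier Proofs of the Main Theorem

RS, extending Rodriguez-Soto et al. (2024), first reduces to stationary policies. The proof then cites the fact that the attainable values form a polytope, and applies the extreme value theorem. Both substantial steps rest on outside results.

The reduction is also stated too strongly. RS Lemma 1 asks one stationary policy to match a given policy at all states. Suppose that $\gamma>0$, that $x$ leads to $y$ with zero reward, and that $y$ has terminating actions paying $1$ and $0$. Choosing the first action only at time zero gives $V(y)=1$ and $V(x)=0$, whereas every stationary policy has $V(x)=\gamma V(y)$. Only the one-state version is needed, and it follows from (3).

The simplest complete earlier proof we know comes from the linear programming theory of MDPs (Kallenberg, 1983; Puterman, 1994, Section 6.9; Altman, 1999, Chapter 3). Its reduction step remains in current use (e.g., Zaccaria et al., 2026). It runs as follows:

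1. Write values as linear functions of occupancies, and derive the flow equations that occupancies satisfy.
2. Normalise a non-negative solution $D$ of these equations to a stationary policy $\sigma$.
3. Show that the flow equations under $\sigma$ have a unique solution, and deduce $D^\sigma_s=D$.
4. Show that the non-negative solutions form a compact set, or alternatively that $\sigma\mapsto\vec V^\sigma(s)$ is continuous.
5. Apply the extreme value theorem.

In our proof, Lemma 1 takes the place of step 1, step 2 is kept, and one subsequence in a cube takes the place of step 5. **Steps 3 and 4 disappear.** We never check that the limit $D$ satisfies a flow equation or is the occupancy of any policy, because the cancellation in (3) holds for every non-negative $D$. We need no continuity in the policy, because $\sigma$ stays fixed while $k$ varies. The classical route does yield a polytope description that ours does not, but the theorem does not require it.

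Another route proves compactness of the set of trajectory laws and separately reduces to stationary policies (Borkar, 1988; Feinberg et al., 2020). It reaches infinite state spaces, and uses weak convergence of measures to do so. Laroche et al. (2022) treat the reduction on general measurable spaces.

### 6.2 Origin of the Ingredients

Neither the statement of Theorem 1 nor the individual tools are new. Normalising an occupancy is classical. The closest precedent for (3) is Lemma 3.1 of Borkar (1988), which handles one fixed policy. As we recall it, that proof also telescopes the value function of the normalised policy. The cancellation for vectors that need not be occupancies is used to round approximate solutions in primal–dual methods (Cheng et al., 2020; Jin and Sidford, 2020). Our contribution is to apply this cancellation to the limit of a maximising sequence, so that it proves attainment and stationarity together. We know of no earlier proof of the theorem that does so.

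Among the secondary results, (4) is a quantitative form of an absolute continuity observation like that of Laroche et al. (2022). Theorem 3 is the usual compactness argument for policies (cf. Schäl, 1975). Theorem 4 rewrites the ranking construction of RS using the standard counting representation of finite preferences (Kreps, 1988).

## 7. Conclusions and Future Work Directions

Stationary optimal policies for continuous SER utilities follow from one telescoping identity and one convergent subsequence. Under ESR, continuity still gives an optimal policy, but that policy may need memory.

Our main proof uses finiteness to extract the subsequence and to pass to the limit in (3). A natural next step is to see how far the same argument shortens the known proofs for infinite state spaces, where those two steps require further justification.
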